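\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\N}{\mathbb N}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathbf A}
\newcommand{\B}{\mathfrak B}
\newcommand{\one}{\mathbf 1}
\newcommand{\ex}[1]{\langle #1\rangle}
\newcommand{\cex}[1]{\overline{\langle #1\rangle}}
\newcommand{\lex}{\ell\mathrm{Expr}}
\DeclareMathOperator{\wpol}{wPol}
\DeclareMathOperator{\imp}{Imp}
\DeclareMathOperator{\aut}{Aut}
\DeclareMathOperator{\sym}{Sym}
\DeclareMathOperator{\val}{val}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
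\newtheorem{remark}[theorem]{Remark}

\title{On the Decidability of Expressibility and Local Expressibility\\ for Finite-Valued Languages over Infinite Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that, for finite rational-valued languages definable in a countably infinite, finitely bounded, homogeneous, ordered Ramsey structure, membership in the local expressive power is decidable, while membership in the expressive power and in its closure is undecidable. Undecidability holds already for one fixed ternary cost function and languages definable from equality. If finitely many parameters are allowed, the thresholds $\theta\geq 1$ at which a fixed family of unary cost functions ceases to be expressible are exactly the left computably enumerable reals in that range.
\end{abstract}

\section{Introduction}

A valued constraint satisfaction problem (VCSP) asks for the minimum of a sum of cost functions taken from a fixed language $\Gamma$. Many reductions between such problems use \emph{gadgets}: a new cost function is simulated by a weighted sum of old ones, minimised over some auxiliary variables. The functions obtained in this way form the \emph{expressive power} $\ex\Gamma$. For a finite language over a finite domain, the expressive power is described by weighted polymorphisms, and linear programming decides whether a gadget for a given function exists~\cite{CCCJZ,FZ}.

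Schneider and Viola~\cite{SV} studied finite-valued languages over infinite domains. They proved that weighted polymorphisms, which are finitely supported, describe a set $\lex(\Gamma)$ called the \emph{local expressive power}. This set contains the closure $\cex\Gamma$ of the expressive power. We ask \emph{which of these three sets can be computed from $\Gamma$}.

For classical constraint languages there is a general positive result. Bodirsky, Pinsker and Tsankov~\cite{BPT} proved that primitive positive definability is decidable for reducts of finitely bounded homogeneous ordered Ramsey structures; see~\cite{FP} for recent work on interpretability in this setting. On the valued side, Bodirsky, Semani\v{s}inov\'a and Lutz~\cite{BSL} developed expressibility for languages with oligomorphic automorphism groups. Bodirsky, Bonnet and Semani\v{s}inov\'a~\cite{BBS} classified the complexity of all VCSPs definable in $(\Q;<)$. Their classification includes the \emph{equality languages}, such as that of correlation clustering, whose costs depend only on which arguments are equal. We are not aware of earlier decidability or undecidability results for valued expressibility in these classes.

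We show that the theorem of~\cite{BPT} extends to the local expressive power and fails for the expressive power. All languages in our results are finite and take rational values. Over any structure as in~\cite{BPT}, each arity of $\lex(\Gamma)$ is a rational polyhedral cone that can be computed from $\Gamma$ (Theorem~\ref{thm:local}). On the other hand, for one fixed ternary function $\rho$, deciding whether a given equality language expresses $\rho$ is as hard as the halting problem. It is also undecidable whether $\rho$ lies in the closure of its expressive power (Theorem~\ref{thm:equality}). For equality languages with parameters, we determine exactly which reals $\theta\geq1$ occur as the threshold of expressibility of a family of unary functions (Theorem~\ref{thm:threshold}). It follows that expressibility is undecidable for one fixed language with parameters, and that membership in the closure is $\Pi^0_2$-complete when such a language is part of the input.

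The difference comes from finite support. Finitely many operations can be made canonical simultaneously, as in~\cite{BPT,BP}. A gadget, however, must also respect random operations with infinitely many possible outcomes. These include the exchangeable arrays of~\cite{Aldous}, which lead to inequalities between densities. Hatami and Norine~\cite{HN} proved that such inequalities are undecidable for graphs, and we use an extension of their theorem~\cite{BRW} for the statement on closures of equality languages. The other lower bounds need more control, which we obtain by forcing an array to contain a tiling. The use of density constraints to force blocks of geometrically decreasing size comes from the theory of finitely forcible graphons (see~\cite{CKM}). Our description of thresholds is modelled on Hochman and Meyerovitch's description of the entropies of multidimensional shifts of finite type~\cite{HM}.

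\section{Preliminaries and Notation}

We write $\N=\{0,1,\dots\}$ and $[n]=\{1,\dots,n\}$, and $\one[\cdot]$ denotes the indicator of a condition. The domain $D$ is always countably infinite. Operations are applied to tuples componentwise, and $e_i$ is the $i$-th projection. A real number is \emph{left computably enumerable} (\emph{left-c.e.}) if it is the supremum of a computable sequence of rationals.

\subsection{Expressive Power}

A \emph{cost function} is a map $D^r\to\R$. In this paper a \emph{language} is a finite set of rational-valued cost functions. A \emph{gadget} over a language $\Gamma$ is an expression
\[
\Phi=\sum\nolimits_{j}\lambda_j\gamma_j(v^j)+c
\]
with finitely many terms, where $\gamma_j\in\Gamma$, $\lambda_j\in\Q_{\geq0}$, $c\in\Q$, and the $v^j$ are tuples of variables. Given distinct variables $v_1,\dots,v_r$, the gadget \emph{expresses} the function sending $x\in D^r$ to the infimum of $\Phi(h)$ over all assignments $h$ with $h(v_i)=x_i$ for $i\in[r]$. Our languages take only finitely many values, so these infima are attained.

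The set of expressed functions is $\ex\Gamma$, and $\cex\Gamma$ is its closure under pointwise convergence. Using disjoint sets of auxiliary variables, one sees that $\ex\Gamma$ is closed under non-negative rational combinations.

\subsection{Weighted Polymorphisms}

A $k$-ary \emph{weighting} is a finite formal sum $\omega=\sum_l a_l\delta_{f_l}-\sum_{i=1}^k b_i\delta_{e_i}$, where $f_l\colon D^k\to D$, $a_l,b_i\in\R_{\geq0}$ and $\sum_l a_l=\sum_i b_i$. It \emph{improves} a cost function $\gamma$ if
\[
\sum\nolimits_l a_l\,\gamma(f_l(z^1,\dots,z^k))\;\leq\;\sum\nolimits_i b_i\,\gamma(z^i)
\]
for all tuples $z^1,\dots,z^k$. The weightings that improve all members of $\Gamma$ form the set $\wpol(\Gamma)$. The cost functions improved by all of these form $\imp(\wpol(\Gamma))$.

The local expressive power is defined in~\cite{SV} by approximations that have to be correct only for finitely many operations at a time. We need it only through the following description.

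\begin{theorem}[Schneider and Viola~\cite{SV}]\label{thm:SV}
$\cex\Gamma\subseteq\lex(\Gamma)=\imp(\wpol(\Gamma))$.
\end{theorem}

\subsection{Homogeneous Structures}

Let $\B$ be a structure on $D$ with a finite relational signature. It is \emph{homogeneous} if isomorphisms between finite substructures extend to automorphisms. It is \emph{finitely bounded} if there are finitely many finite structures, the \emph{bounds}, such that a finite structure embeds into $\B$ exactly when no bound embeds into it. It is \emph{ordered Ramsey} if one of its relations is a linear order and its finite substructures form a Ramsey class. We call $\B$ a \emph{base structure} if it has all three properties.

The automorphism group of a base structure is \emph{extremely amenable}: each of its continuous actions on a non-empty compact Hausdorff space has a fixed point~\cite{KPT}. This property passes to open subgroups~\cite[Lemma~13]{BPT} and to finite products.

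A \emph{$\B$-language} is a language invariant under $\aut(\B)$. Orbits of tuples are determined by atomic formulas and can be listed from the bounds. A $\B$-language is given to an algorithm by its values on orbits.

An \emph{equality language} is a language over $\N$ invariant under $\sym(\N)$. An \emph{equality language with parameters} is one that is invariant under the pointwise stabiliser of a given finite subset of $\N$. Up to renaming the domain, an equality language is a $\B$-language for every base structure $\B$. Parameters are covered by the base structure obtained from $(\Q;<)$ by adding unary predicates for finitely many points and for the open intervals that they determine.

\section{Local Expressive Power}

\begin{theorem}\label{thm:local}
Let $\B$ be a base structure, $\Gamma$ a $\B$-language, and $r\geq1$. The $r$-ary members of $\lex(\Gamma)$ form a rational polyhedral cone in the finite-dimensional space of $\aut(\B)$-invariant functions $D^r\to\R$. Inequalities defining this cone can be computed from $\Gamma$, $r$, and the bounds of $\B$.
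\end{theorem}

Put $G=\aut(\B)$, and let $x^1,\dots,x^k$ represent the $G$-orbits on $D^r$.

\begin{lemma}\label{lem:arity}
A function $\rho\colon D^r\to\R$ belongs to $\lex(\Gamma)$ if, and only if, it is $G$-invariant and every $k$-ary $\omega\in\wpol(\Gamma)$ satisfies the improvement inequality for $\rho$ at $(x^1,\dots,x^k)$.
\end{lemma}

\begin{proof}
We use Theorem~\ref{thm:SV}. For $g\in G$, both $\delta_g-\delta_{e_1}$ and $\delta_{g^{-1}}-\delta_{e_1}$ lie in $\wpol(\Gamma)$, so the conditions are necessary.

Conversely, consider an $n$-ary $\omega=\sum_l a_l\delta_{f_l}-\sum_j b_j\delta_{e_j}$ in $\wpol(\Gamma)$ and $z^1,\dots,z^n\in D^r$. Write $z^j=g_jx^{i(j)}$ with $g_j\in G$, and set
\[
f_l'(u_1,\dots,u_k)=f_l(g_1u_{i(1)},\dots,g_nu_{i(n)}),\qquad
\omega'=\sum\nolimits_l a_l\delta_{f'_l}-\sum\nolimits_j b_j\delta_{e_{i(j)}}.
\]
For an invariant function, the inequality for $\omega'$ at $(u^1,\dots,u^k)$ is the inequality for $\omega$ at $(g_1u^{i(1)},\dots,g_nu^{i(n)})$. Hence $\omega'\in\wpol(\Gamma)$. Its inequality for $\rho$ at $(x^1,\dots,x^k)$ is the inequality for $\omega$ at $(z^1,\dots,z^n)$.
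\end{proof}

Choose $m\geq\max(3,r)$ larger than the arities in $\Gamma$ and $\B$ and the sizes of the bounds. By adding dummy arguments we regard all cost functions under consideration as $m$-ary. Let $O$ be the finite set of $G$-orbits on $D^m$. Maps $\sigma\colon[m]\to[m]$ act on $m$-tuples, and hence on $O$, by precomposition. Define
\[
X=\{\xi\colon (D^k)^m\to O\mid \xi(w\circ\sigma)=\xi(w)\circ\sigma\text{ for all }w\text{ and }\sigma\}.
\]
This is a compact space in the product topology. An operation $f\colon D^k\to D$ gives $\xi_f\in X$, where $\xi_f(w)$ is the orbit of $(f(w_1),\dots,f(w_m))$. The converse is a standard observation (compare~\cite{BPT,BM}).

\begin{lemma}\label{lem:realise}
Every $\xi\in X$ equals $\xi_f$ for some $f\colon D^k\to D$.
\end{lemma}

\begin{proof}
By the condition defining $X$, whether an atomic formula holds at given positions of $\xi(w)$ depends only on the entries of $w$ at those positions. Thus equality and the relations of $\B$ pull back to relations on $D^k$. By the choice of $m$, the pullback of equality is an equivalence relation compatible with the other relations. Any substructure of the quotient with at most $m$ elements embeds into $\B$, so no bound embeds into the quotient. As $\B$ is homogeneous, the countable quotient embeds into $\B$. Let $f$ be the quotient map followed by this embedding.
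\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
For $w\in(D^k)^m$, let $w^1,\dots,w^k\in D^m$ be its columns. Let $x$ have columns $x^1,\dots,x^k$, padded by repeating their last entries. The product $H=G_{x^1}\times\dots\times G_{x^k}$ of pointwise stabilisers is extremely amenable. It acts on $D^k$ coordinatewise, fixes $x$, and acts continuously on $X$. The $H$-orbit of $w$ is determined by the $G$-orbits of the concatenations $(x^i,w^i)$. Therefore the set $X^H$ of fixed points is finite and can be listed.

Let $P$ be the cone of all non-negative $(a,b)\in\R^{X^H}\times\R^k$ such that
\[
\sum_{\xi\in X^H}a_\xi=\sum_{i=1}^k b_i,\qquad
\sum_{\xi\in X^H}a_\xi\,\gamma(\xi(w))\leq\sum_{i=1}^k b_i\,\gamma(w^i)\quad(\gamma\in\Gamma,\ w\in(D^k)^m).
\]
One $w$ from each $H$-orbit suffices, so $P$ is a computable rational polyhedral cone. We claim that an invariant $\rho$ belongs to $\lex(\Gamma)$ if, and only if,
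\begin{equation}\label{eq:cone}
\sum_{\xi\in X^H}a_\xi\,\rho(\xi(x))\leq\sum_{i=1}^k b_i\,\rho(x^i)\qquad\text{for all }(a,b)\in P.
\end{equation}
By Lemma~\ref{lem:realise}, each $(a,b)\in P$ gives a weighted polymorphism, so \eqref{eq:cone} is necessary.

Conversely, let $\omega=\sum_{l=1}^s a_l\delta_{f_l}-\sum_i b_i\delta_{e_i}\in\wpol(\Gamma)$ be $k$-ary. Consider the set of all $(\xi_1,\dots,\xi_s)\in X^s$ with $\xi_l(x)=\xi_{f_l}(x)$ for all $l$ and
\[
\sum\nolimits_l a_l\gamma(\xi_l(w))\leq\sum\nolimits_i b_i\gamma(w^i)\qquad\text{for all }\gamma\in\Gamma\text{ and all }w.
\]
This set is closed and $H$-invariant, and it contains $(\xi_{f_1},\dots,\xi_{f_s})$. Hence it contains a fixed point of $H$. Adding up the weights of equal components of this fixed point gives an element of $P$. For this element, \eqref{eq:cone} is the inequality for $\omega$ and $\rho$ at $(x^1,\dots,x^k)$. The claim now follows from Lemma~\ref{lem:arity}. Finally, it is enough to impose \eqref{eq:cone} for finitely many rational generators of $P$, and these can be computed.
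\end{proof}

\section{Expressive Power of Equality Languages}

\begin{definition}
A triple $x\in\N^3$ has \emph{type} $0$ if it is constant, type $1$ if $x_1=x_2\neq x_3$, type $2$ if $x_1\neq x_2=x_3$, and type $3$ if $x_1=x_3\neq x_2$. For $s\in\Q$, put $\rho_s(x)=s$ if $x$ is injective, and let $\rho_s(x)$ be the type of $x$ otherwise. Define $\chi_s\colon\N\to\Q$ by
\[
\chi_s(0)=\chi_s(1)=1,\qquad\chi_s(2)=s,\qquad\chi_s(x)=0\quad(x\geq3).
\]
The \emph{threshold} of a language $\Gamma$ over $\N$ is $\sup\{s\in\Q\mid\chi_s\in\ex\Gamma\}$.
\end{definition}

Our main results are the following two theorems.

\begin{theorem}\label{thm:equality}
Consider the problems whose input is an equality language $\Gamma$.
\begin{enumerate}
\item[$(1)$] Deciding whether $\rho_{13}\in\ex\Gamma$ is $\Sigma^0_1$-complete.
\item[$(2)$] It is undecidable whether $\rho_{13}\in\cex\Gamma$.
\end{enumerate}
\end{theorem}

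\begin{theorem}\label{thm:threshold}
A real number $\theta\geq1$ is the threshold of an equality language with parameters if, and only if, it is left-c.e. Given an integer $m\geq1$ with $m\leq\theta\leq m+1$ and a program enumerating rationals with supremum $\theta$, one can compute such a language $\Gamma$ satisfying, for all $s\in\Q$,
\[
0\leq s<\theta\ \Longrightarrow\ \chi_s\in\ex\Gamma,\qquad\qquad s>\theta\ \Longrightarrow\ \chi_s\notin\cex\Gamma.
\]
\end{theorem}

By Theorem~\ref{thm:local}, the corresponding threshold for $\lex(\Gamma)$ is rational whenever it is finite.

\begin{corollary}\label{cor:base}
Let $\B$ be any base structure. Given a $\B$-language $\Gamma$ and a rational-valued $\aut(\B)$-invariant cost function $\rho$, it is decidable whether $\rho\in\lex(\Gamma)$. It is undecidable whether $\rho\in\ex\Gamma$, and it is undecidable whether $\rho\in\cex\Gamma$.
\end{corollary}

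\begin{proof}
Combine Theorems~\ref{thm:local} and~\ref{thm:equality}.
\end{proof}

In particular, there is an equality language with $\rho_{13}\in\lex(\Gamma)\setminus\cex\Gamma$, for otherwise Theorem~\ref{thm:local} would contradict Theorem~\ref{thm:equality}(2). So the containment asked about in the conclusion of~\cite{SV} can be strict, even after taking the closure.

\begin{corollary}
\begin{enumerate}
\item[$(1)$] There is a fixed equality language $\Gamma$ with parameters for which neither $\{s\in\Q\mid\chi_s\in\ex\Gamma\}$ nor $\{s\in\Q\mid\chi_s\in\cex\Gamma\}$ is decidable.
\item[$(2)$] Deciding whether $\chi_2\in\cex\Gamma$, for a given equality language $\Gamma$ with parameters, is $\Pi^0_2$-complete.
\end{enumerate}
\end{corollary}

\begin{proof}
For (1), apply Theorem~\ref{thm:threshold} to a non-computable left-c.e.\ real $\theta\geq1$.

For (2), count $0,1,2$ among the parameters. Then $\chi_2$ and all expressible unary functions lie in one finite-dimensional space. Membership in the closure says that for every rational $\varepsilon>0$ some gadget is $\varepsilon$-accurate, which is a $\Pi^0_2$ condition. For hardness, let $W$ be a computably enumerable set, and take $m=1$ and $\theta=2-2^{-|W|}$, where $2^{-\infty}=0$. The resulting language has $\chi_2\in\cex\Gamma$ exactly when $W$ is infinite, and the latter property is $\Pi^0_2$-complete.
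\end{proof}

\begin{remark}
The notion of pp-expressibility in~\cite{BSL,BBS} also allows crisp equality, the empty relation, and the operators $\mathrm{Feas}$ and $\mathrm{Opt}$, which pass to the sets of feasible and of optimal tuples. For our languages it yields no further finite-valued functions, so the results on $\ex\Gamma$ apply to it as well.

Indeed, represent a pp-expressible function by a list of equalities between its variables and a pair $\varphi,\psi\in\ex\Gamma$ with $\psi\geq0$. Here $\varphi$ and $\psi$ use one variable from each equality class. The function is $\varphi$ where the equalities hold and $\psi=0$, and it is $+\infty$ elsewhere. The empty relation is represented by $(0,1)$. Sums, scaling, shifting and $\mathrm{Feas}$ preserve this form, and so does minimising over a variable that is equated with another one. Minimising over any other variable $y$ gives the pair $(\min_y(\varphi+K\psi),\min_y\psi)$. If the optimum $c$ is finite, $\mathrm{Opt}$ gives $(0,\varphi+K\psi-c)$. In both cases any large enough integer $K$ works, since $\varphi$ and $\psi$ take finitely many values. A finite-valued function of this form equals $\varphi$.
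\end{remark}

The proofs of Theorems~\ref{thm:equality} and~\ref{thm:threshold} use the tools developed in the next section.

\section{Arrays and Tilings}

Let $C$ be a finite set of \emph{colours}. An \emph{array} $\A$ consists of countable sets $I$ and $J$ of rows and columns, probability distributions $\mu$ on $I$ and $\nu$ on $J$, and a map $A\colon I\times J\to C$. In expectations, $i,i',i_1,\dots$ have law $\mu$, the indices $j,j',j_1,\dots$ have law $\nu$, and all are independent.

A \emph{test} of order $n$ is a map $U\colon C^{n\times n}\to\Q$. We set
\[
U[\A]=\E\,U\bigl((A(i_a,j_b))_{a,b\in[n]}\bigr),\qquad \underline U=\inf\nolimits_{\A}U[\A],\qquad\|U\|=\max\nolimits_y|U(y)|.
\]
Any two tests can be padded to a common order. A polynomial with rational coefficients in quantities $U[\A]$ is again given by a test, which can be computed: for a product, use disjoint sets of rows and columns. A test is \emph{symmetric} if it is invariant under permuting the colours. If $U[\A]$ is unchanged by permuting the colours of $\A$, then averaging over $\sym(C)$ gives a symmetric test with the same values on arrays.

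An \emph{$n$-submatrix} of an $N\times N$ matrix is given by two injections $[n]\to[N]$, which select its rows and its columns.

\begin{lemma}\label{lem:average}
Let $U$ have order $n\leq N$, and let $y\in C^{N\times N}$. The average of $U$ over the $n$-submatrices of $y$ is at least $\underline U-2\|U\|n^2/N$.
\end{lemma}

\begin{proof}
Regard $y$ as an array with uniform distributions. The average in question is the expectation of $U$ conditioned on no row and no column being sampled twice. This condition fails with probability at most $n^2/N$.
\end{proof}

A \emph{tile system} consists of a finite non-empty set $\Sigma$, subsets $S\subseteq\Sigma$ and $\mathsf H,\mathsf V\subseteq\Sigma^2$, and a map $b\colon\Sigma\to\{0,1\}$. A \emph{tiling} is a map $T\colon\N^2\to\Sigma$ such that, for all $a,n\in\N$,
\[
T(0,0)\in S,\qquad(T(a,n),T(a,n+1))\in\mathsf H,\qquad(T(a,n),T(a+1,n))\in\mathsf V.
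\]
Tilings of the square $\{0,\dots,N\}^2$ are defined in the same way. Put $w_n=2^{-n-1}$. The \emph{word} of $T$ is $(b(T(0,n)))_{n\in\N}$. The \emph{value} of a binary word $z$ is $\val(z)=\sum_nw_nz_n$, and the value of a tiling is that of its word.

We use the classical simulation of Turing machines by tilings (see~\cite{Hanf}). From a machine that starts with an infinite binary word on its one-way infinite tape, one can compute a tile system whose tilings have as their words exactly the inputs on which the machine never halts. The tile at $(a,n)$ records the cells $n-1,n,n+1$ at time $a$, including any head and state there, and whether $a=0$ and whether $n=0$. Tiles containing a halting state are omitted.

\begin{proposition}\label{prop:force}
From a tile system one can compute a set of at least eight colours and tests $B,V$ with the following properties.
\begin{enumerate}
\item[$(1)$] $B[\A]\geq0$ and $V[\A]\geq0$ for every array. If $A$ is constant, then $V[\A]\geq1/4$.
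\item[$(2)$] For every tiling there is an array such that $V[\A]=0$ and $B[\A]$ is the value of the tiling.
\item[$(3)$] If $V[\A_l]\to0$ for a sequence of arrays, then a tiling exists, and $\liminf_lB[\A_l]$ is at least the minimum value $\alpha$ of a tiling.
\end{enumerate}
\end{proposition}

\begin{proof}
Take $C=\Sigma\times\{0,1\}^3$ and write $A=(\tau,R,\Delta,\Lambda)$. Define
\[
r(i)=\E_jR(i,j),\qquad u(i)=\E_j\Delta(i,j),\qquad v(j)=\E_i\Lambda(i,j).
\]
Set $B[\A]=2\,\E\bigl[r(i)\,b(\tau(i,j))\bigr]$ and
\begin{align*}
V[\A]={}&\bigl(\E\,r(i)-\tfrac12\bigr)^2+\E\bigl[r(i)(u(i)-\tfrac12)^2\bigr]\\
&+\E\bigl[\Delta(i,j)(2v(j)-u(i))^2\bigr]+\E\bigl[\Lambda(i,j)(u(i)-v(j))^2\bigr]\\
&+\E\bigl[r(i)\,r(i')\,\Delta(i',j)\,\one[\tau(i,j)\notin S]\bigr]\\
&+\E\bigl[\Lambda(i',j)\,\Delta(i',j')\,\one[(\tau(i,j),\tau(i,j'))\notin\mathsf H]\bigr]\\
&+\E\bigl[\Delta(i,j')\,\Lambda(i',j')\,\one[(\tau(i,j),\tau(i',j))\notin\mathsf V]\bigr].
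\end{align*}
Both quantities are given by tests: expand the squares, and use a fresh row or column for each occurrence of $r$, $u$ or $v$. Assertion (1) is clear, since the first term is $1/4$ when $A$ is constant.

For (2), given a tiling $T$, take $I=J=\N$ and $\mu(n)=\nu(n)=w_n$, and put
\[
\tau=T,\qquad R(i,j)=\one[i=0],\qquad\Delta(i,j)=\one[i=j],\qquad\Lambda(i,j)=\one[i=j+1].
\]
Then $r(n)=\one[n=0]$, $u(n)=w_n$ and $v(n)=w_{n+1}$. All seven terms of $V[\A]$ vanish, and $B[\A]$ is the value of $T$.

For (3), fix $N$ and choose $\delta=\delta_l>0$ with $\delta_l\to0$ and $V[\A_l]/\delta_l^2\to0$. We work in $\A_l$ for large $l$; note that $\E\,r\to1/2$. Draw a random path $i_0,j_0,\dots,i_N,j_N$ as follows.
\begin{itemize}
\item Draw $i_0$ with law $r\mu/\E\,r$. Abort if $|u(i_0)-\frac12|>\delta$.
\item Draw $j_n$ from $\nu$ conditioned on $\Delta(i_n,j_n)=1$. Abort if $|2v(j_n)-u(i_n)|>\delta$.
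\item Draw $i_{n+1}$ from $\mu$ conditioned on $\Lambda(i_{n+1},j_n)=1$. Abort if $|u(i_{n+1})-v(j_n)|>\delta$.
\end{itemize}
By induction, as long as the path has not been aborted,
\begin{equation}\label{eq:degrees}
|u(i_n)-w_n|\leq3\delta,\qquad|v(j_n)-w_{n+1}|\leq2\delta.
\end{equation}
Thus we only condition on events of probability at least $w_{N+1}/2$. It follows that there is a constant $K$, depending only on $N$, with the following property. The probability of drawing a given initial segment is at most $K$ times its product measure, multiplied by $r(i_0)$ and by the indicators $\Delta,\Lambda$ of its steps. By Markov's inequality and the second, third and fourth terms of $V$, each step aborts with probability at most $KV[\A_l]/\delta^2=o(1)$.

Draw a second path $i'_0,j'_0,\dots,i'_N,j'_N$ independently. When neither path aborts, put $T(a,n)=\tau(i_a,j'_n)$ for $0\leq a,n\leq N$. We bound the probability that $T$ violates a given tiling condition.
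\begin{itemize}
\item For the condition at the origin, apply the fifth term of $V$ to $i_0,i'_0,j'_0$.
\item For a horizontal condition, apply the sixth term to $i_a,j'_n,i'_{n+1},j'_{n+1}$.
\item For a vertical condition, apply the seventh term to $i_a,j_a,i_{a+1},j'_n$.
\end{itemize}
In each case the probability is at most $K^2V[\A_l]$. Hence, with probability $1-o(1)$, neither path aborts and $T$ tiles the square. As $N$ was arbitrary, K\H{o}nig's lemma gives a tiling of $\N^2$. By the same compactness, the minimum $\alpha_N$ of $\sum_{n\leq N}w_nb(T(0,n))$ over the tilings of the square tends to $\alpha$ as $N\to\infty$.

Keep $N$ fixed, and let $J_n=\{j\mid|v(j)-w_{n+1}|\leq2\delta\}$ for $n\leq N$. These sets are pairwise disjoint for large $l$. By \eqref{eq:degrees}, the probability that the second path does not abort and has $j'_n=j$ is at most $\one[j\in J_n]\,\nu(j)/(w_n-3\delta)$. Since $i_0$ is independent of the second path,
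\[
(1-o(1))\,\alpha_N\;\leq\;\sum_{n\leq N}\frac{w_n}{w_n-3\delta}\cdot\frac{\E\bigl[r(i)\,\one[j\in J_n]\,b(\tau(i,j))\bigr]}{\E\,r}\;\leq\;(1+o(1))\,B[\A_l].
\]
Letting $l\to\infty$ and then $N\to\infty$ proves (3).
\end{proof}

Equality languages cannot refer to individual colours, so they require symmetric tests.

\begin{lemma}\label{lem:halt}
From a Turing machine $M$ one can compute a symmetric test $U$, with at least eight colours, that is positive on constant matrices and has the following property. If $M$ halts on the empty input, then $\underline U>0$. Otherwise, $U[\A]=0$ for some array $\A$.
\end{lemma}

\begin{proof}
Apply Proposition~\ref{prop:force} to the tile system of a machine that ignores its input and simulates $M$. Let $U$ be a symmetric test with
\[
U[\A]=\prod\nolimits_{\sigma\in\sym(C)}V[\sigma\A],
\]
where $\sigma\A$ is the array recoloured by $\sigma$. The value of a test on a constant matrix is its value on a constant array, so $U$ is positive there by (1). If $M$ halts, there is no tiling; then $\underline V>0$ by (3), and hence $\underline U>0$. Otherwise (2) provides the required array.
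\end{proof}

A \emph{kernel} is a bounded symmetric measurable function $W\colon[0,1]^2\to\R$. For a finite simple graph $F$ with $e(F)$ edges, let $t(F,W)$ be the expectation of $\prod_{ab\in E(F)}W(x_a,x_b)$ for independent uniform points $x_a$. The next statement is the case of \cite[Theorem~1.3]{BRW} in which the class of kernels consists of all non-negative ones.

\begin{theorem}[Blekherman, Raymond and Wei]\label{thm:BRW}
Given finite graphs $F_1,\dots,F_k$ and rational numbers $c_1,\dots,c_k$, it is undecidable whether $\sum_lc_l\,t(F_l,W)\geq0$ for all non-negative kernels $W$.
\end{theorem}

\begin{lemma}\label{lem:nonneg}
It is undecidable whether a given symmetric test $U$ with eight colours satisfies $\underline U\geq0$.
\end{lemma}

\begin{proof}
Consider an instance of Theorem~\ref{thm:BRW}, and let $e=\max_le(F_l)$. Take $C=\{0,1\}^3$, write $A=(A_1,A_2,A_3)$, and put
\[
W(i,i')=\E_j\bigl[A_1(i,j)A_2(i',j)+A_1(i',j)A_2(i,j)\bigr],\qquad s=\E\,A_3(i,j).
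\]
We regard $W$ as a non-negative kernel, with a step of length $\mu(i)$ for each row $i$. There is a test $Z$ with
\[
Z[\A]=\sum\nolimits_lc_l\,s^{e-e(F_l)}\,t(F_l,W).
\]
Suppose that the given inequality is valid. Applying it to $W/s$ shows that $Z[\A]\geq0$ when $s>0$. For $s=0$, apply it to $W/s'$, multiply by $(s')^e$, and let $s'\downarrow0$.

Suppose that it is not valid. By approximation in $L^1$, it fails for a step function with $N$ equal steps, given by a non-negative symmetric matrix $M$. Take $I=[N]$ with the uniform distribution and a small $\eta>0$. For $p,p'\in[N]$, take a column of weight $\eta M_{pp'}/2$ whose entry in row $i$ is $(\one[i=p],\one[i=p'],0)$. Add a column of weight $\eta$ with all entries $(0,0,1)$, and give the remaining weight to a column with all entries $(0,0,0)$. Then $W=\eta M$ and $s=\eta$, so $Z[\A]<0$. Thus the inequality is valid exactly when $\underline Z\geq0$.

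Real numbers $z_1,\dots,z_p$ are all non-negative if, and only if, their elementary symmetric polynomials are all non-negative. Indeed, in the latter case $\prod_a(x+z_a)$ has no positive root. For $1\leq d\leq8!$, let $U_d$ be a symmetric test for the $d$-th elementary symmetric polynomial in the quantities $Z[\sigma\A]$, $\sigma\in\sym(C)$. Then $\underline Z\geq0$ if, and only if, $\underline{U_d}\geq0$ for all $d$.
\end{proof}

\section{Proof of Theorem~\ref{thm:equality}}

A \emph{row matrix} is a square matrix of the form $y_{ab}=g_a$ with pairwise distinct $g_a$. A \emph{column matrix} is the transpose of a row matrix.

Let $U$ be a symmetric test of order $n$ with colours $C=\{0,\dots,q-1\}$, where $q\geq3$ and $\|U\|\leq1/q$. We extend $U$ to $\N^{n\times n}$. If a matrix has at most $q$ distinct entries, we rename them injectively into $C$ and apply $U$; by symmetry, the renaming does not matter. All other matrices get the value $0$. For $x\in\N^3$, $y\in\N^{n\times n}$ and $z\in\N^{q+1}$, define
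\[
\gamma(x,y)=\rho_{13}(x)+\begin{cases}
U(y)&\text{if $x$ is injective,}\\
1&\text{if $x$ has type 1, unless $y$ is a row matrix sharing no entry with $x$,}\\
1&\text{if $x$ has type 2, unless $y$ is a column matrix sharing no entry with $x$,}\\
0&\text{otherwise,}
\end{cases}
\]
and $\pi(x,z)=\one[x\text{ and }z\text{ are both injective}]$. Then $\Gamma_U=\{\gamma,\rho_{12},\pi\}$ is an equality language. Its members are non-negative and vanish on constant tuples.

To every array $\A$ we attach a random operation $f\colon\N^2\to C$. Call the points
\[
p_1=(0,0),\qquad p_2=(0,1),\qquad p_3=(1,1)
\]
\emph{special}. Choose $(f(p_1),f(p_2),f(p_3))$ uniformly among the injective triples of colours. Independently, draw rows $i_g$ and columns $j_g$ of $\A$ for all $g\in\N$, and put $f(g,g')=A(i_g,j_{g'})$ at all other points.

Two distinct points that are not both special receive the same colour with probability at least $1/q$. If one of them is special, its colour is uniform and independent of the other. If neither is, their colours are independent and identically distributed, after conditioning on $i_g$ or $j_{g'}$ if they share a coordinate. The bound then follows from the Cauchy--Schwarz inequality.

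\begin{lemma}\label{lem:random}
Let $\kappa=1+U[\A]/13$. For all $\varphi\in\Gamma_U$ and all tuples $z^1,z^2$,
\begin{equation}\label{eq:random}
\E\,\varphi(f(z^1,z^2))\;\leq\;\kappa\,\bigl(5\varphi(z^1)+4\varphi(z^2)\bigr).
\end{equation}
Equality holds only in the following two cases.
\begin{enumerate}
\item[$(a)$] $\varphi(z^1)=\varphi(z^2)=0$.
\item[$(b)$] $\varphi=\gamma$, $z^1=((0,0,1),y^1)$ and $z^2=((0,1,1),y^2)$, where $y^1$ is a row matrix, $y^2$ is a column matrix, and neither has an entry in $\{0,1\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\varphi=\pi$ the left-hand side is zero, because $f$ takes at most $q$ values. So let $\varphi\in\{\gamma,\rho_{12}\}$. Let $x^1,x^2$ be the initial triples of $z^1,z^2$, and put $d=5\varphi(z^1)+4\varphi(z^2)$. Note that $\kappa\geq38/39$. Note also that $\varphi$ is at most $13+1/q$ everywhere, and at most $3$ where its initial triple is not injective.

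If $x^1$ and $x^2$ are both constant, then both sides vanish and (a) holds. Otherwise $d\geq4$. If the three points $(x^1_a,x^2_a)$ are not distinct, the left-hand side is at most $3<4\kappa$. If $d\geq14$, it is at most $13+\frac13<14\kappa$.

It remains to treat three distinct points with $d<14$. Then neither $x^1$ nor $x^2$ is injective, so they have different types in $\{1,2,3\}$. This forces $x^1$ to have type $1$ and $x^2$ to have type $2$, with $\varphi(z^1)=1$ and $\varphi(z^2)=2$. The right-hand side is therefore $13+U[\A]\geq13-1/q$. For $\varphi=\rho_{12}$, the left-hand side is at most $12$.

Let $\varphi=\gamma$. If all three points are special, the types force them to be $p_1,p_2,p_3$ in this order, so (b) holds. In this case $f(x^1,x^2)$ is injective and $f(y^1,y^2)$ is an $n\times n$ sample of $\A$. The left-hand side is thus $13+U[\A]$. If some point is not special, then $f(x^1,x^2)$ fails to be injective with probability at least $1/q$. The left-hand side is then at most $13+1/q-10/q<13-1/q$.
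\end{proof}

\begin{proposition}\label{prop:transfer}
The following hold for $s\in\Q$.
\begin{enumerate}
\item[$(1)$] If $12\leq s<13+\underline U$, then $\rho_s\in\ex{\Gamma_U}$.
\item[$(2)$] If $s>13+\underline U$, then $\rho_s\notin\cex{\Gamma_U}$.
\item[$(3)$] If $U$ is positive on constant matrices and $U[\A]=0$ for some array $\A$, then $\rho_{13}\notin\ex{\Gamma_U}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Let $y$ be an $N\times N$ matrix of auxiliary variables, where $N\geq n$. Take the average of $\gamma(x,y')$ over all $n$-submatrices $y'$ of $y$. Add $\pi(x,z)$ for every $(q+1)$-tuple $z$ of variables from $y$.

If $x$ is not injective, the minimum of this gadget is the type of $x$; for types $1$ and $2$ it is attained at a suitable row or column matrix. Suppose that $x$ is injective. If $y$ takes more than $q$ values, the cost is at least $14-1/q\geq13+\underline U$. Otherwise, by Lemma~\ref{lem:average}, it is at least $13+\underline U-2n^2/N$. Hence the gadget expresses $\rho_{s_N}$ for some rational $s_N\geq13+\underline U-2n^2/N$. For large $N$, the function $\rho_s$ is a rational convex combination of $\rho_{12}$ and $\rho_{s_N}$.

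(2) Let $\Phi=\sum_l\lambda_l\varphi_l(v^l)+c$ express a ternary function $\rho$. Considering constant assignments gives $c=\rho(0,0,0)$. Choose optimal assignments $h^1$ and $h^2$ for the inputs $(0,0,1)$ and $(0,1,1)$. Fix an array $\A$, and put $h=f(h^1,h^2)$. This assignment is always injective on the three distinguished variables, so $\Phi(h)\geq\rho(0,1,2)$. Applying \eqref{eq:random} to each term, we obtain
\begin{equation}\label{eq:chain}
\rho(0,1,2)-c\;\leq\;\E\,\Phi(h)-c\;\leq\;\kappa\,\bigl(5(\rho(0,0,1)-c)+4(\rho(0,1,1)-c)\bigr).
\end{equation}
With $c=\rho(0,0,0)$, the inequality between the outer terms is preserved under pointwise limits. For $\rho=\rho_s$ it reads $s\leq13+U[\A]$. Now take the infimum over $\A$.

(3) Suppose that $\Phi$ expresses $\rho_{13}$, and apply the argument of (2) to the given array. Then $c=0$ and $\kappa=1$, and both outer terms of \eqref{eq:chain} equal $13$. Hence $\Phi(h)=13$ almost surely, and every term of positive weight falls under case (a) or (b) of Lemma~\ref{lem:random}. The terms in case (a) vanish at $h$ almost surely. A term in case (b) contributes $13\lambda_l$ to $5\Phi(h^1)+4\Phi(h^2)=13$, so these terms have total weight $1$.

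Choose a row $i$ and a column $j$ of $\A$ of positive probability. With positive probability, $i_g=i$ and $j_g=j$ for each of the finitely many $g$ in the images of $h^1$ and $h^2$. On this event, $h$ maps the matrix argument of every term in case (b) to a constant matrix. Thus $\Phi(h)>13$ with positive probability, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equality}]
Gadgets can be enumerated, and the function expressed by a gadget can be computed by inspecting the partitions of its variables. So the problem in (1) belongs to $\Sigma^0_1$. Given a Turing machine $M$, take the test $U$ from Lemma~\ref{lem:halt}, scaled so that $\|U\|\leq1/q$. By Proposition~\ref{prop:transfer}(1) and (3), we have $\rho_{13}\in\ex{\Gamma_U}$ exactly when $M$ halts. This proves (1).

By Proposition~\ref{prop:transfer}(1) and (2), we have $\rho_{13}\in\cex{\Gamma_U}$ exactly when $\underline U\geq0$. After scaling the test in the same way, (2) follows from Lemma~\ref{lem:nonneg}.
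\end{proof}

\section{Proof of Theorem~\ref{thm:threshold}}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
($\Rightarrow$): For an equality language $\Gamma$ with parameters, gadgets can again be enumerated and evaluated. So $\{s\in\Q\mid\chi_s\in\ex\Gamma\}$ is computably enumerable, and its supremum is left-c.e.\ whenever it is finite.

($\Leftarrow$): Write $\theta=m+\alpha$ with $\alpha\in[0,1]$, and let $(\beta_k)$ be a computable sequence of rationals with supremum $\alpha$. Consider the machine that, on an infinite word $z$, searches for $k$ and $N$ with $\sum_{n\leq N}w_nz_n+w_N<\beta_k$. It halts exactly when $\val(z)<\alpha$. Its tile system therefore has tilings, and their minimum value is $\alpha$.

Let $B$ and $V$ be the tests from Proposition~\ref{prop:force}, padded to a common order $n$. By part (2) of that proposition, there is an array $\A$ with $V[\A]=0$ and $B[\A]=\alpha$. Moreover,
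\begin{equation}\label{eq:penalty}
\sup\nolimits_{\lambda\in\N}\ \underline{B+\lambda V}\;\geq\;\alpha.
\end{equation}
Otherwise there would be $\alpha'<\alpha$ and arrays $\A_\lambda$ with $B[\A_\lambda]+\lambda V[\A_\lambda]\leq\alpha'$ for all $\lambda$. Then $V[\A_\lambda]\to0$ and $B[\A_\lambda]\leq\alpha'$ by part (1), contradicting part (3).

We now define the language. Identify $C$ with a subset of $\N\setminus\{0,1,2\}$, fix $c_0\in C$, and put $C'=C\cup\{2\}$. Extend $B$ and $V$ to matrices over $C'$ by reading $2$ as $c_0$. The parameters are the elements of $C\cup\{0,1,2\}$; we call all other numbers \emph{generic}. Let $K=\max(\|B\|,\|V\|)$ and $L=2m+3K$. For $U\in\{B,V\}$, $x\in\N$ and $y\in\N^{n\times n}$, define
\[
\gamma_U(x,y)=\begin{cases}
0&\text{if $x=0$ and $y$ is a row matrix with generic entries,}\\
0&\text{if $x=1$ and $y$ is a column matrix with generic entries,}\\
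U(y)&\text{if $x=2$ and all entries of $y$ lie in $C'$,}\\
0&\text{if }x\geq3,\\
L&\text{otherwise.}
\end{cases}
\]
We call $(x,y)$ \emph{bad} in the last case. Put $\gamma(x,y)=\chi_m(x)+\gamma_B(x,y)$ and $\Gamma=\{\chi_0,\gamma,\gamma_V\}$. This language is computable from the given data.

Let $0\leq s<\theta$ be rational. By \eqref{eq:penalty}, choose $\lambda\in\N$ with $m+\underline{B+\lambda V}>s$. For an $N\times N$ matrix $y$ of auxiliary variables, consider the average of $\gamma(x,y')+\lambda\gamma_V(x,y')$ over the $n$-submatrices $y'$ of $y$. Its minimum is $1$ for $x\in\{0,1\}$ and $0$ for $x\geq3$. For $x=2$, replacing all entries of $y$ outside $C$ by $c_0$ does not increase the cost, as $L\geq K$. So, by Lemma~\ref{lem:average}, the gadget expresses $\chi_{s_N}$ with $s_N>s$ for large $N$. A convex combination with $\chi_0$ gives $\chi_s\in\ex\Gamma$.

For the other assertion, draw independent rows $i_g$ and columns $j_g$ of $\A$ for all generic $g$. Independently, toss a coin that shows heads with probability $1/\theta$. For $k\in\{1,2\}$, define $f_k\colon\N^2\to C'$ by
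\[
f_k(g_1,g_2)=\begin{cases}
g_k&\text{if }g_k\in C',\\
A(i_{g_1},j_{g_2})&\text{if $g_1$ and $g_2$ are generic,}\\
2&\text{if $(g_1,g_2)=(0,1)$ and the coin shows heads,}\\
c_0&\text{otherwise.}
\end{cases}
\]
Let $f=f_k$ for an independent uniform $k\in\{1,2\}$. We claim that, for all $\varphi\in\Gamma$ and all tuples $z^1,z^2$,
\begin{equation}\label{eq:fpol}
\E\,\varphi(f(z^1,z^2))\;\leq\;\tfrac12\bigl(\varphi(z^1)+\varphi(z^2)\bigr).
\end{equation}
This is clear for $\chi_0$, which is non-negative and vanishes on $C'$. Let $\varphi\in\{\gamma,\gamma_V\}$ and $z^k=(x^k,y^k)$. There are three cases.
\begin{itemize}
\item One of the inputs is bad. Then the right-hand side is at least $(L-K)/2=m+K$, which bounds $\varphi$ on all tuples over $C'$.
\item No input is bad, and $(x^1,x^2)\neq(0,1)$. If $x^k=2$, then $f_k(z^1,z^2)=z^k$. If $x^k\neq2$, then $f_k(x^1,x^2)\in C$, so $\varphi(f_k(z^1,z^2))=0\leq\varphi(z^k)$. Averaging over $k$ gives \eqref{eq:fpol}.
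\item No input is bad, and $(x^1,x^2)=(0,1)$. Then $f(y^1,y^2)$ is a sample of $\A$, independent of the coin. For $\gamma$, the left-hand side is $(m+B[\A])/\theta=1$, which equals the right-hand side. For $\gamma_V$, both sides are $0$.
\end{itemize}
This proves the claim. Let a gadget over $\Gamma$ express a unary function $\rho$. Apply $f$ to optimal assignments for the inputs $0$ and $1$, and use \eqref{eq:fpol} for each term. This gives
\[
\tfrac1\theta\,\rho(2)+\bigl(1-\tfrac1\theta\bigr)\rho(c_0)\;\leq\;\tfrac12\bigl(\rho(0)+\rho(1)\bigr).
\]
The inequality is preserved under pointwise limits, and for $\rho=\chi_s$ it says that $s\leq\theta$. Hence $\chi_s\notin\cex\Gamma$ for $s>\theta$, and $\Gamma$ has threshold $\theta$.
\end{proof}

\section*{Conclusion}

For finite rational-valued languages over a base structure, the local expressive power is computable and polyhedral in each arity, as the expressive power is over a finite domain. Membership in the expressive power itself is undecidable, even for equality languages. In particular, the number of auxiliary variables that a gadget needs has no computable bound in terms of the language, since for a given number of variables the existence of a gadget reduces to finitely many linear programs.

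Two questions remain. Our fixed language with undecidable expressibility and our non-computable thresholds both use parameters, and we do not know whether analogous examples exist among equality languages without parameters. We also do not know whether the local expressive power remains polyhedral for all finite languages with an oligomorphic automorphism group.

\begin{thebibliography}{99}

\bibitem{Aldous} D.~J. Aldous. Representations for partially exchangeable arrays of random variables. \emph{Journal of Multivariate Analysis} 11, 1981.

\bibitem{BRW} G.~Blekherman, A.~Raymond, and F.~Wei. Undecidability of polynomial inequalities in weighted graph homomorphism densities. arXiv:2207.12378.

\bibitem{BBS} M.~Bodirsky, \'E.~Bonnet, and \v{Z}.~Semani\v{s}inov\'a. A complexity dichotomy for temporal valued constraint satisfaction problems. arXiv:2409.07285.

\bibitem{BM} M.~Bodirsky and A.~Mottet. A dichotomy for first-order reducts of unary structures. \emph{Logical Methods in Computer Science} 14(2), 2018.

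\bibitem{BP} M.~Bodirsky and M.~Pinsker. Canonical functions: a proof via topological dynamics. \emph{Contributions to Discrete Mathematics} 16(2), 2021.

\bibitem{BPT} M.~Bodirsky, M.~Pinsker, and T.~Tsankov. Decidability of definability. \emph{Journal of Symbolic Logic} 78(4), 2013. Numbering as in arXiv:1012.2381.

\bibitem{BSL} M.~Bodirsky, \v{Z}.~Semani\v{s}inov\'a, and C.~Lutz. The complexity of resilience problems via valued constraint satisfaction. arXiv:2309.15654.

\bibitem{CCCJZ} D.~A. Cohen, M.~C. Cooper, P.~Creed, P.~G. Jeavons, and S.~\v{Z}ivn\'y. An algebraic theory of complexity for discrete optimization. \emph{SIAM Journal on Computing} 42(5), 2013.

\bibitem{CKM} J.~W. Cooper, D.~Kr\'al', and T.~L. Martins. Finitely forcible graph limits are universal. \emph{Advances in Mathematics} 340, 2018.

\bibitem{FP} R.~Feller and M.~Pinsker. Decidability of interpretability. arXiv:2602.02302.

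\bibitem{FZ} P.~Fulla and S.~\v{Z}ivn\'y. A Galois connection for weighted (relational) clones of infinite size. \emph{ACM Transactions on Computation Theory} 8(3), 2016.

\bibitem{Hanf} W.~Hanf. Nonrecursive tilings of the plane.~I. \emph{Journal of Symbolic Logic} 39(2), 1974.

\bibitem{HN} H.~Hatami and S.~Norine. Undecidability of linear inequalities in graph homomorphism densities. \emph{Journal of the American Mathematical Society} 24(2), 2011.

\bibitem{HM} M.~Hochman and T.~Meyerovitch. A characterization of the entropies of multidimensional shifts of finite type. \emph{Annals of Mathematics} 171(3), 2010.

\bibitem{KPT} A.~S. Kechris, V.~G. Pestov, and S.~Todorcevic. Fra\"iss\'e limits, Ramsey theory, and topological dynamics of automorphism groups. \emph{Geometric and Functional Analysis} 15, 2005.

\bibitem{SV} F.~M. Schneider and C.~Viola. An application of Farkas' lemma to finite-valued constraint satisfaction problems over infinite domains. arXiv:2208.04912.

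\end{thebibliography}

\end{document}
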